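\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\g}{\mathbf{g}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\slk}{\operatorname{sl}}

\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{Global Topology of the Six-Cusp Curve\\ of the 3D-Contact Sub-Riemannian Conjugate Locus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a generic metric on an oriented contact distribution over a closed 3-manifold, the base points whose small caustic has six cusps form a link, which carries finitely many exceptional points for each semi-caustic. We classify these marked links up to isotopy. The link is dual to $-2$ times the Euler class, and on each component the signed numbers of upper and lower exceptional points are even and congruent modulo 6. There is no other constraint, even within a prescribed conformal class.
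\end{abstract}

\section{Introduction}

In 3D-contact sub-Riemannian geometry, the conjugate locus of a point accumulates at that point. Every point therefore comes with a germ of \textit{caustic}, made of an upper and a lower \textit{semi-caustic}. The generic shapes of these germs were found in \cite{A,CGK,ACG}, and their stability was studied in \cite{ACGZ}. The small horizontal sections of a semi-caustic have four cusps, except when the base point lies on a curve $\Ccal$, where they have six. Along $\Ccal$, the arrangement of cusps and self-intersections is recorded by seven \textit{symbols}. Four of them, $\Scal_4,\dots,\Scal_7$, occur only at isolated \textit{exceptional points}, which form a set $\Dcal^+$ for the upper semi-caustic and a set $\Dcal^-$ for the lower one. Bonnet, Gauthier and Rossi \cite{BGR} completed this picture by showing that, at a given base point, the symbols of the two halves are independent. All these results are local. In this note, we ask which triples $(\Ccal,\Dcal^+,\Dcal^-)$ can occur on a closed manifold, and whether the two halves remain independent when the base point travels around a component of $\Ccal$.

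The following structure is defined for an open and dense set of metrics, which we call \textit{regular} (Definition \ref{def:Regular}). The curve $\Ccal$ is an oriented link. At each of its points, the six cusps correspond to three \textit{cuspidal lines} in the contact plane. Going around a component permutes these lines cyclically, which defines a \textit{monodromy} $m\in\Zbb/3\Zbb$. Away from its exceptional points, each semi-caustic singles out one of the three lines. At an exceptional point, this line jumps by an angle $\pm\pi/3$, which gives the point a \textit{sign}.

Accordingly, a \textit{marked link} $(L,E^+,E^-)$ is an oriented link $L$, possibly empty, with two disjoint finite sets of signed points on it. On each component, $N^\pm$ denotes the sum of the signs of the points of $E^\pm$. A marked link is \textit{in general position} if it is tangent to the distribution $\Delta$ at finitely many points, none of which is marked. A component is \textit{ascending} if $\alpha\geq0$ on all its positive tangent vectors, where $\alpha$ is a contact form with $d\alpha|_\Delta>0$. In a homology sphere, $\slk(L_j,L)$ is the linking number of $L$ with the push-off of its component $L_j$ along a nowhere zero global section of $\Delta$ that is nowhere tangent to $L_j$. For a transverse knot, this is the usual self-linking number.

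\begin{thm}[Main result]
\label{thm:Main}
Let $M$ be a closed connected 3-manifold and $\Delta$ an oriented contact distribution over $M$, with Euler class $e(\Delta)\in H^2(M;\Zbb)$.
\begin{enumerate}
\item[(i)] For every regular metric, $\Ccal$ is Poincar\'e dual to $-2e(\Delta)$, and on each of its components
\begin{equation}
\label{eq:Congruence}
N^+\equiv N^-\equiv 2m \pmod 6 .
\end{equation}
\item[(ii)] Conversely, let $(L,E^+,E^-)$ be a marked link dual to $-2e(\Delta)$, such that $N^+$ and $N^-$ are even and congruent modulo $6$ on each component. Suppose that it is in general position and has no ascending component. Then, for every metric $\g$ on $\Delta$, there are smooth functions $u$ arbitrarily $C^1$-close to $1$ such that $\g/u$ is regular and
\[
(\Ccal,\Dcal^+,\Dcal^-)=(L,E^+,E^-).
\]
\item[(iii)] If $M$ is an integral homology sphere and ascending components are allowed in (ii), then the conclusion of (ii) holds if and only if $N^\pm\equiv2\slk(L_j,L)\pmod 6$ on each ascending component $L_j$.
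\end{enumerate}
\end{thm}

Every marked link is isotopic to one in general position without ascending components. Hence (i) and (ii) classify the triples $(\Ccal,\Dcal^+,\Dcal^-)$ up to isotopy. They show that the two semi-caustics are globally coupled, and that \eqref{eq:Congruence} is the only topological relation between their exceptional sets. They also show that every link type is the six-cusp curve of a metric conformal to the standard one on $S^3$.

The curve $\Ccal$ is the zero set of the pseudohermitian torsion, and the closest global results concern the case in which it is empty. Hozoori \cite{H1} proved that this forces $2e(\Delta)=0$, and conjectured that it forces $\Delta$ to be tight \cite{H2}. We obtain the converse of his theorem in every conformal class, which disproves the conjecture (Corollary \ref{cor:Four}). Analogous questions have been treated for links of complex tangents \cite{KT} and for CR umbilics on the sphere \cite{U}. The latter are the zeros of a different tensor, and conformal changes do not move them.

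To remove unwanted components of $\Ccal$, we use fast oscillations in the manner of convex integration \cite{G}. Their profile is a doubly periodic function whose trace-free Hessian omits a half-line. We borrow this idea from the smooth counterexamples to the Carath\'eodory and Loewner conjectures announced by Alp\"oge, who credits J.-P. Smith; see Ando and Umehara \cite{AU}. The function \eqref{eq:Seed} below is a variant of the trigonometric polynomials used in that problem.

\section{3D-contact sub-Riemannian manifolds and their six-cusp curve}

In this section, we recall the local results that we use, and we compute how the invariants involved respond to a conformal change. We refer to \cite{ABB} for background.

Given a metric $\g$ on $\Delta$, let $\alpha$ be the contact form such that $d\alpha|_\Delta$ is the area form, and let $R$ be its Reeb field. We orient $M$ by $\alpha\wedge d\alpha$. For a positive orthonormal frame $(X_1,X_2)$ of $\Delta$, we set $Z=\frac12(X_1-iX_2)$. Rotating the frame by $\theta$ multiplies $Z$ by $e^{i\theta}$. The complex quantities which are multiplied by $e^{ik\theta}$ are the sections of a line bundle $K^k$, with $c_1(K^k)=-k\,e(\Delta)$. Quantities attached to $\g/u$ are always written in the frame $\sqrt u\,Z$.

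\begin{thm}[Normal form \cite{CGK,ACG}]
\label{thm:NormalForm}
Around each point, there are coordinates $(x,y,w)$ and a positive orthonormal frame
\[
X_1=\partial_x-yW,\qquad X_2=\partial_y+xW,\qquad W=\beta\,(x\partial_y-y\partial_x)-\tfrac12(1+\gamma)\partial_w,
\]
where the smooth functions $\beta,\gamma,\partial_x\gamma,\partial_y\gamma$ vanish on the $w$-axis. These \textnormal{normal coordinates} are unique up to a rotation of $(x,y)$, and $R=\partial_w$ on the $w$-axis.
\end{thm}

We give $(x,y,w)$ the weights $(1,1,2)$ and set $z=x+iy$. Up to rotation-invariant terms, the first weighted homogeneous parts of $\gamma$ are
\[
\gamma^2=\Re(az^2),\qquad \gamma^3=\Re(bz^3+b'z^2\bar z),\qquad \gamma^4=\Re\big(\eta z^4+\tau z^3\bar z+\tfrac12\sigma wz^2\big).
\]
As the base point varies, $a,\tau,\sigma$ are sections of $K^2$, while $b$ and $\eta$ are sections of $K^3$ and $K^4$. In the notation of \cite{BGR},
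\[
a=c_0-c_2+ic_1,\quad b=c_{31}+ic_{32},\quad \eta=c_{442}-ic_{443},\quad \tau=c_{444}+ic_{445},\quad \sigma=c_{421}-c_{422}+ic_{423}.
\]
The horizontal sections of the two semi-caustics have expansions $\sum_{l\geq3}h^lf_l^\pm(\varphi)$, where $\varphi$ is the initial angle of the geodesic and $h=\operatorname{sign}(w)\sqrt{|w|/\pi}$. The formulas in the next statement are those of \cite[Section 3]{BGR}, in complex notation.

\begin{thm}[Local structure of the semi-caustics \cite{CGK,ACG,BGR}]
\label{thm:Local}
If $a\neq0$, the small sections of both semi-caustics have four cusps. If $a=0$ and $b\neq0$, they have six cusps, whose angles tend to the roots of $\Re(be^{3i\varphi})$. In this case $f_4^+=f_4^-=f_4$ and
\[
f_4'\wedge f_5^\pm=-20\pi^2\Re(be^{3i\varphi})\,P_\pm(\varphi),\qquad P_\pm(\varphi)=2\Re\big(\nu_\pm e^{2i\varphi}+\mu e^{4i\varphi}\big),
\]
where
\begin{equation}
\label{eq:MuNu}
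\mu=18i\eta,\qquad \nu_\pm=-\tfrac{45i}{2}\tau-\big(\tfrac{35}{16}\pm\tfrac{3\pi i}{2}\big)\sigma .
\end{equation}
For a generic metric, the symbols $\Scal_4,\dots,\Scal_7$ occur where $P_\pm$ and $\Re(be^{3i\varphi})$ have a common root.
\end{thm}

We thus set $\Ccal=\{a=0\}$, and we define $\Dcal^\pm\subset\Ccal$ by the existence of such a common root. The \textit{torsion} is the section $A$ of $K^2$ defined by $[R,Z]=A\bar Z$ modulo $Z$.

\begin{lem}[Conformal change of the torsion]
\label{lem:Torsion}
The Reeb field and the torsion of $\g/u$ are
\begin{equation}
\label{eq:T}
R_u=uR+2i(\bar Zu)Z-2i(Zu)\bar Z,\qquad \Tcal u=2i\,(Z^2u+\kappa Zu)+Au,
\end{equation}
where $\kappa$ is defined by $[Z,\bar Z]=-\frac i2R+\kappa\bar Z$ modulo $Z$.
\end{lem}

\begin{proof}
The contact form of $\g/u$ is $\alpha/u$. The first formula follows from $d\alpha(Z,\bar Z)=i/2$. Expanding the bracket gives $[R_u,Z]=(\Tcal u)\bar Z$ modulo $Z$, and this coefficient is unchanged when $Z$ is replaced by $\sqrt u\,Z$.
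\end{proof}

\begin{lem}[Conformal change of the normal form]
\label{lem:Gamma}
Let $\phi=\Re(\lambda z^j\bar z^k)$ with $\lambda\in\C$ and $j\geq2$, and set $d=j+k$. Suppose that $u=1+\phi$ in normal coordinates, up to terms of weight greater than $d$. Then, passing from $\g$ to $\g/u$ leaves $\gamma^l$ unchanged for $l<d$, and adds to $\gamma^d$ the term
\[
\frac{2(j+1)(k+1)}{(d+1)(d+2)}\,\phi .
\]
\end{lem}

\begin{proof}
Consider all the frames near $0\in\R^3$ whose part of lowest order $-1$ is the Heisenberg frame, given by $\beta=\gamma=0$. Assign the weight $l\geq 1$ to the Taylor coefficients of their part of order $l-1$. Normal coordinates are constructed from the Reeb and geodesic flows, so $\gamma^d$ is a smooth function of finitely many of these coefficients. The dilations show that this function is weighted homogeneous of degree $d$. It is therefore a linear function of the coefficients of weight $d$, plus a polynomial in those of lower weight. Multiplying a frame by $\sqrt u$ preserves the latter, and adds $\phi/2$ times the Heisenberg frame in weight $d$. Hence it is enough to treat the Heisenberg frame, with $u=1+\phi$.

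In this case, write $(dx^2+dy^2)/u=dr^2+J^2d\theta^2$ in geodesic polar coordinates. Then $dx\wedge dy=uJ\,dr\wedge d\theta$. After adding a function of $(x,y)$ to $w$, we have $\Delta=\ker(dw+S\,d\theta)$ with $S=\int_0^ruJ\,dr$, and an orthonormal frame is $\big(\partial_r,\,J^{-1}(\partial_\theta-S\partial_w)\big)$. The polar form of the frame of Theorem \ref{thm:NormalForm} is
\[
\Big(\partial_r,\ \tfrac1r(1+r^2\beta)\partial_\theta-\tfrac r2(1+\gamma)\partial_w\Big),
\]
so that $1+r^2\beta=r/J$ and $1+\gamma=2S/(rJ)$. The Gaussian curvature $-\partial_r^2J/J$ equals $2jk\phi/r^2+O(r^{d-1})$. With $c=2jk/(d(d+1))$, we obtain, up to $O(r^{d+1})$,
\[
\frac Jr=1-c\phi,\qquad \frac{2S}{r^2}=1+\frac{2(1-c)}{d+2}\phi,\qquad \gamma=\frac{2+dc}{d+2}\phi .
\]
The conditions on the axis hold, since $c=0$ when $d=2$. These are thus the normal coordinates, and the last formula is the announced one.
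\end{proof}

\begin{lem}[Torsion and normal form]
\label{lem:Dictionary}
One has $A=4ia$, so that $\Ccal=\{A=0\}$. On $\Ccal$, one has $ZA=15ib$ and $RA=2i\sigma$.
\end{lem}

\begin{proof}
The normal frame has no term of weight $1$. By the same homogeneity argument, $A(0)$ is linear in $\gamma^2$, and $ZA(0)$ is linear in $\gamma^3$ and in the part of weight $1$ of $\beta$. Equivariance under rotations forces them to be universal complex multiples of $a$ and $b$. We find the constants on the Heisenberg group, using Lemmas \ref{lem:Torsion} and \ref{lem:Gamma}. For $u=1+\Re(z^2)$, we get $A(0)=2i$ and $a=1/2$. For $u=1+\Re(z^3)$, we get $ZA(0)=6i$ and $b=2/5$. Finally, translations in $w$ map normal coordinates to normal coordinates. Thus $A(0,0,w)=4i(a+\frac12\sigma w)+O(w^2)$, which gives $RA$.
\end{proof}

\section{Global constraints on the full conjugate locus}

In this section, we define the signs and the monodromy, and we prove the necessary conditions in Theorem \ref{thm:Main}. At the points of $\Ccal$ where $b\neq0$, we introduce
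\[
Q_\pm=\nu_\pm-\bar\mu\,b/\bar b,\qquad \rho_\pm=Q_\pm^3\,\bar b/b .
\]
Then $Q_\pm$ are sections of $K^2$, and the complex numbers $\rho_\pm$ do not depend on the frame. By \eqref{eq:MuNu} and Lemma \ref{lem:Dictionary},
\begin{equation}
\label{eq:bQ}
15i\,b=ZA,\qquad Q_+-Q_-=-\tfrac{3\pi}{2}\,RA .
\end{equation}
By Lemma \ref{lem:Gamma}, a factor $u=1+\Re(\lambda z^4+\lambda'z^3\bar z)$, up to terms of weight at least $5$, adds $\lambda/3$ to $\eta$ and $8\lambda'/15$ to $\tau$. At the origin, it therefore preserves $a,b,\sigma$ and acts by
\begin{equation}
\label{eq:Shift}
Q_\pm\longmapsto Q_\pm-6i\big(2\lambda'-\bar\lambda\,b/\bar b\big).
\end{equation}

The \textit{cuspidal lines} are the three lines of $\Delta$ whose angles $\varphi_j=\varphi_0+j\pi/3$, $j=0,1,2$, are roots of $\Re(be^{3i\varphi})$.

\begin{lem}[Equation of the exceptional points]
\label{lem:Rho}
One has $\sum_jP_\pm(\varphi_j)=0$ and $\prod_jP_\pm(\varphi_j)=-2\Re\rho_\pm$. In particular, where $b\neq0$, the set $\Dcal^\pm$ is given by $\Re\rho_\pm=0$.
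\end{lem}

\begin{proof}
Since $e^{6i\varphi_j}=-\bar b/b$, we have $P_\pm(\varphi_j)=2\Re\xi_j$ with $\xi_j=Q_\pm e^{2i\varphi_j}$. The numbers $\xi_j$ are the three cube roots of $-\rho_\pm$. Their sum is zero, and $\prod_j(\xi_j+\bar\xi_j)=\xi_0^3+\bar\xi_0^{\,3}$.
\end{proof}

\begin{Def}[Regular metrics, signs and monodromy]
\label{def:Regular}
A metric is \textnormal{regular} if $A$ is transverse to the zero section, $b$ has no zero on $\Ccal$, and the product $\Re\rho_+\cdot\Re\rho_-$ has only simple zeros on $\Ccal$. We then orient $\Ccal$ as the zero set of $A$. The \textnormal{sign} of a point of $\Dcal^\pm$ is the sign of the derivative of $\arg\rho_\pm$ along $\Ccal$. The \textnormal{monodromy} $m$ of a component is the winding number $\deg b$ modulo $3$, computed in any frame along this component.
\end{Def}

For a regular metric, $Q_\pm$ has no zero on $\Ccal$, since this would be a multiple zero of $\Re\rho_\pm$. So $\arg\rho_\pm$ is locally well defined. A change of frame alters $\deg b$ by a multiple of $3$.

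These definitions agree with the description given in the introduction. After one turn, each cuspidal line has rotated by $-\frac{2\pi}3\deg b$, that is, by $m\pi/3$ modulo $\pi$. Outside $\Dcal^\pm$, exactly one of the numbers $P_\pm(\varphi_j)$ has a sign opposite to the two others. It is the one for which $\xi_j$ makes an angle smaller than $\pi/6$ with the real axis. Its index passes from $j$ to $j+1$ at a positive point, and to $j-1$ at a negative one.

Regularity is an open condition, and a $C^\infty$-small perturbation moves $(\Ccal,\Dcal^+,\Dcal^-)$ by an isotopy. Regular metrics are also dense in each conformal class. Indeed, adding to $u$ the real parts of complex multiples of $z^2$, $z^3$, $z^2w$ and $z^3\bar z$ moves $A$, $b$, $Q_+-Q_-$ and $Q_+$ freely, in a triangular way. In the space of jets of $u$, the condition $A=0$ thus has codimension $2$. Adding $\Re\rho_\pm=0$ gives codimension $3$. Adding $b=0$, or $Q_\pm=0$, or $\Re\rho_+=\Re\rho_-=0$ gives codimension $4$. Density then follows from Thom's transversality theorem.

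We call \textit{defining section} of an oriented link $L$ a section of $K^2$ which is transverse to zero and has $L$ as oriented zero set. Such a section exists if and only if $L$ is dual to $c_1(K^2)=-2e(\Delta)$. This is because $L$ is the zero set of a transverse section of a line bundle with Chern class dual to $L$, and line bundles are classified by their Chern class.

\begin{proof}[Proof of Theorem \ref{thm:Main}-(i)]
The torsion is a defining section of $\Ccal$, which gives the homology class. On a component, $N^\pm$ counts with signs the crossings of the imaginary axis by the loop $\rho_\pm$ in $\C\setminus\{0\}$. Hence
\[
N^\pm=2\deg\rho_\pm=6\deg Q_\pm-4\deg b\equiv2\deg b\pmod 6. \qedhere
\]
\end{proof}

\begin{lem}[Ascending components]
\label{lem:Ascending}
Let $s$ be a defining section of $L$ and $T$ a positive tangent field of $L$. Along $L$, the function $|Zs|^2-|\bar Zs|^2$ has the sign of $\alpha(T)$, and $Zs\neq0$ wherever $\alpha(T)\geq0$. If $M$ is an integral homology sphere and $L_j$ is an ascending component with finitely many tangencies, then $\deg(Zs|_{L_j})=\slk(L_j,L)$ in a global frame.
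\end{lem}

\begin{proof}
The restriction of $ds$ to $\Delta\simeq\C$ is $v\mapsto(Zs)v+(\bar Zs)\bar v$. Its determinant $|Zs|^2-|\bar Zs|^2$ has the sign of the triple $(X_1,X_2,T)$, which is that of $\alpha(T)$. This restriction is never zero, since $ds$ has rank $2$. The first assertion follows.

In a homology sphere, $\Delta$ has a global frame, unique up to homotopy. We choose it with $X_1$ nowhere tangent to $L_j$, and view $s$ as a complex function. Its winding number along the push-off of $L_j$ by $X_1$ is $\slk(L_j,L)$. This is also the winding number of $X_1s=Zs+\bar Zs$ along $L_j$. Since $|\bar Zs|\leq|Zs|$, the loops $Zs+t\bar Zs$, $t\in[0,1]$, avoid the origin.
\end{proof}

Applied to $s=A$, this lemma and \eqref{eq:bQ} give $m\equiv\slk(L_j,L)\pmod 3$. Together with \eqref{eq:Congruence}, this proves that the condition in Theorem \ref{thm:Main}-(iii) is necessary.

\section{Realization of marked links in a conformal class}

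In this section, we prove the sufficient conditions in Theorem \ref{thm:Main}. We first prescribe the invariants along $L$, and then remove all the other zeros of the torsion. We fix a frame near $L$ and denote by $L'$ the part of $L$ which is transverse to $\Delta$. Near $L'$, we fix a complex function $\zeta$ such that
\[
\zeta=0,\qquad Z\zeta=1,\qquad \bar Z\zeta=0\qquad\text{on } L'.
\]
Functions on $L'$ are extended to a neighbourhood by a tubular projection.

\begin{prop}[Prescribing the invariants along a link]
\label{prop:Link}
Let $L$ be tangent to $\Delta$ at finitely many points, and let $s$ be a defining section with $Zs\neq0$ on $L$. Let $Q_\pm^*$ be sections of $K^2$ over $L$ such that
\begin{equation}
\label{eq:Compat}
Q^*_+-Q^*_-=-\tfrac{3\pi}2Rs .
\end{equation}
Then, for every $\epsilon\in(0,1)$, there is a smooth function $u$ with $\|u-1\|_{C^1}<\epsilon$ such that $\Tcal u=0$ on $L$ and the following holds. Along $L$, the data $(d\Tcal u,\,15ib,\,Q_+,\,Q_-)$ of $\g/u$ are uniformly $\epsilon$-close to $(ds,\,Zs,\,Q^*_+,\,Q^*_-)$, with equality outside the $\epsilon$-neighbourhood of the tangency points.
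\end{prop}

\begin{proof}
\textit{Step 1: germs at the tangency points.} Let $q$ be such a point. We construct a germ $u_q$ with $u_q(q)=1$, $du_q(q)=0$ and $\Tcal u_q=0$ on $L$, for which $d\Tcal u_q=ds$ and $Q_+=Q_+^*$ at the point $q$.

Take normal coordinates at $q$ in which $L$ is tangent to $\partial_x$, and parametrize $L$ by $x$. The principal part of $\Tcal$ at $q$ is $2i\partial_z^2$. Choose first $p=1+\Re(\lambda z^2)$ such that $\Tcal p(q)=0$. Adding $\Re\big(z^2(\lambda z+\lambda'\bar z+\lambda''w)\big)$ to $p$ adds $2i(3\lambda z+\lambda'\bar z+\lambda''w)$ to the linear part of $\Tcal p$. We can thus arrange that $d\Tcal p(q)=ds(q)$, and then $\Tcal p=O(x^2)$ on $L$.

Adding $\Re(\lambda z^4+\lambda'z^3\bar z)$ to $p$ now changes $\Tcal p|_L$ by $6i(2\lambda+\lambda')x^2+O(x^3)$, and changes $Q_+(q)$ according to \eqref{eq:Shift}. The real-linear map
\[
(\lambda,\lambda')\longmapsto\big(2\lambda+\lambda',\ 2\lambda'-\bar\lambda\,b/\bar b\big)
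\]
is invertible, since $|\lambda'|=2|\lambda|$ and $|\lambda|=2|\lambda'|$ on its kernel. Hence we can obtain both $\Tcal p|_L=O(x^3)$ and $Q_+(q)=Q^*_+(q)$.

Finally, write $y=y_L(x)$ on $L$ and look for $u_q=p+v_0(x)+v_1(x)(y-y_L(x))$, with $v_0,v_1$ real. In $\Tcal u_q|_L$, the coefficients of $v_0''$ and $v_1'$ are $i/2$ and $1$ at $x=0$. They are independent over $\R$. Near $x=0$, the equation $\Tcal u_q|_L=0$ is therefore a regular first-order linear differential system for $(v_0,v_0',v_1)$, with source term $O(x^3)$. Its solution with zero initial data satisfies $v_0=O(x^5)$ and $v_1=O(x^4)$. So $u_q$ and $p$ have the same $4$-jet at $q$, and $u_q$ is the required germ.

\smallskip
\textit{Step 2: the first jet of the torsion.} Let $\chi_q$ be a cut-off function supported in the ball of radius $r$ around $q$, equal to $1$ near $q$, with $d\chi_q=O(1/r)$. Set
\[
u=1+\sum\nolimits_q\chi_q(u_q-1),\qquad \tilde s=s+\sum\nolimits_q\chi_q(\Tcal u_q-s).
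\]
Then $\|u-1\|_{C^1}=O(r)$, and $\Tcal u=\tilde s$ near the tangency points. Along $L$, we have $\tilde s=0$ and $d\tilde s=ds+O(r)$. For complex functions $\lambda,\lambda'$ with compact support in $L'$, formula \eqref{eq:T} gives
\[
\Tcal\Re(\lambda\zeta^2)=2i\lambda+O(|\zeta|),\qquad
\Tcal\Re(\lambda\zeta^3+\lambda'\zeta^2\bar\zeta)=2i(3\lambda\zeta+\lambda'\bar\zeta)+O(|\zeta|^2).
\]
By adding to $u$ a term of the first kind and then a term of the second kind, we obtain $\Tcal u=0$ and $d\Tcal u=d\tilde s$ on all of $L$. The first jet of $u$ along $L$ is unchanged. By \eqref{eq:bQ}, the metric $\g/u$ satisfies
\[
15ib=\sqrt u\,Z\tilde s,\qquad Q_+-Q_-=-\tfrac{3\pi}2R_u\tilde s .
\]
These quantities equal $Zs$ and $Q_+^*-Q_-^*$ outside the balls, and differ from them by $O(r)$ inside.

\smallskip
\textit{Step 3: the sections $Q_\pm$.} Adding $\Re(\lambda\zeta^3\bar\zeta)$ to $u$ preserves all of the above. In the normal coordinates of $\g/u$ at a point of $L'$, we have $\zeta=\sqrt u\,z$ up to terms of weight at least $2$. By \eqref{eq:Shift}, this addition therefore shifts both $Q_+$ and $Q_-$ by $-12iu\lambda$. We use it to replace $Q_+$ by $\chi Q_++(1-\chi)Q_+^*$. Here $\chi$ is a cut-off function on $L$, equal to $1$ near the tangency points, and supported in the part of the balls where $|Q_+-Q_+^*|<r$. The required properties of $Q_-$ follow from those of $Q_+-Q_-$.

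All the terms added in Steps 2 and 3 are $O(|\zeta|^2)$. Cutting them off in a thin tube around $L$ extends them to $M$ and makes them arbitrarily small in $C^1$. We conclude by choosing $r$ small.
\end{proof}

A one-dimensional oscillation of $u$ moves $\Tcal u$ only along a real line, which may pass through the origin. The relation $\Tcal u\neq0$ is thus not ample in the sense of \cite{G}, and we use oscillations in two variables.

\begin{prop}[Removing the zeros of the torsion]
\label{prop:Remove}
Let $V\subset M$ be open, let $s$ be a nowhere zero section of $K^2$ over $V$, and let $u_0\in C^\infty(M,\R)$ satisfy $\Tcal u_0=s$ on $V\setminus S$, where $S\subset V$ is compact. Then there are smooth functions $u$, arbitrarily $C^1$-close to $u_0$ and equal to $u_0$ outside a compact subset of $V$, such that $\Tcal u$ has no zero in $V$.
\end{prop}

\begin{proof}
\textit{Step 1: the periodic profile.} Let $\psi$ be periodic with $\psi''(t)=2\cos2t+\cos4t$, and set
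\begin{equation}
\label{eq:Seed}
F(t_1,t_2)=\cos t_1\cos t_2+\psi(t_1)-\psi(t_2).
\end{equation}
Denoting derivatives of $F$ by subscripts, we have
\[
H_0:=F_{11}-F_{22}-2iF_{12}=\psi''(t_1)+\psi''(t_2)-2i\sin t_1\sin t_2 .
\]
Now $\psi''\geq-3/2$ everywhere, and $\psi''(t)=3$ when $\sin t=0$. Hence $H_0\geq3/2$ whenever $H_0$ is real, and the compact image of $H_0$ does not meet $(-\infty,0]$. Fix $\delta>0$ so small that this image lies at distance at least $2\delta$ from $-\overline\Sigma$, where $\Sigma$ is the open convex cone
\[
\Sigma=\{\xi\in\C:\ |\Im\xi|<\delta\Re\xi\}.
\]

\textit{Step 2: adapted cubes.} Let $x=(x_1,x_2,x_3)$ be a chart in $V$, $\chi$ a cut-off function in this chart, and $G$ a smooth function on $\R^3$ which is bounded together with its derivatives. As $\Lambda\to\infty$, the function $\Lambda^{-2}\chi\,G(\Lambda x)$ tends to $0$ in $C^1$, and
\begin{equation}
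\label{eq:Osc}
\frac{\Tcal\big(\Lambda^{-2}\chi\,G(\Lambda x)\big)}{s}=\chi\sum_{j,k}c_{jk}\,G_{jk}(\Lambda x)+O(1/\Lambda),\qquad c_{jk}=\frac{2i(Zx_j)(Zx_k)}{s}.
\end{equation}
Given $q\in S$, rotate the frame so that $s(q)=2i\ell^2$ with $\ell>0$. Choose a chart such that $Zx_1=Zx_3=\ell$ and $Zx_2=-i\ell$ at $q$. This is possible with $dx_3=dx_1+\alpha$ at $q$. Then $c_{11}=c_{33}=1$, $c_{22}=-1$ and $c_{12}=-i$ at $q$. After shrinking the chart, the functions $c_{11},-c_{22},c_{33}$ take their values in $\Sigma$, and
\begin{equation}
\label{eq:H}
H(p,t):=\sum\nolimits_{j,k\leq2}c_{jk}(p)F_{jk}(t)\quad\text{satisfies}\quad\operatorname{dist}\big(H(p,t),-\overline\Sigma\big)\geq\delta
\end{equation}
for all points $p$ of the chart and all $t\in\R^2$. Cover $S$ by the interiors of finitely many closed coordinate cubes $\Pi_1,\dots,\Pi_n$ taken in such charts. Let $\Gamma$ be the union of their faces.

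\smallskip
\textit{Step 3: correction on the faces.} Each face $\Phi$ lies in a plane $\{t_\Phi=0\}$, where $t_\Phi$ is a coordinate $x_j$ minus a constant. Set $\varepsilon_\Phi=-1$ if $j=2$ and $\varepsilon_\Phi=1$ otherwise, so that $c_\Phi=\varepsilon_\Phi c_{jj}$ takes its values in $\Sigma$. Let $\chi_\Phi\geq0$ be a cut-off function in the chart, equal to $1$ on $\Phi$. Choose $C>0$ such that $\Tcal u_0/s+Cc_\Phi\in\Sigma$ on each face $\Phi$. These values, together with $1$, form a compact set $\Sigma_0\subset\Sigma$.

For any $\delta'>0$, there is a smooth compactly supported function $G$ on $\R$ with $G''(0)=C$ and $G''\geq-\delta'$. It suffices to take $G''$ even and of zero integral, with a widely spread negative part. Set
\[
u_1=u_0+\Lambda^{-2}\sum\nolimits_\Phi\varepsilon_\Phi\chi_\Phi\,G(\Lambda t_\Phi).
\]
By \eqref{eq:Osc},
\[
\Tcal u_1/s=\Tcal u_0/s+\sum\nolimits_\Phi\chi_\Phi\max\{G''(\Lambda t_\Phi),0\}\,c_\Phi+O(\delta')+O(1/\Lambda),
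\]
where the constant in $O(\delta')$ does not depend on $G$. On $\Gamma\cup(V\setminus S)$, the right-hand side without its error terms belongs to $\Sigma_0+\overline\Sigma$. This set lies at positive distance from $\C\setminus\Sigma$. Taking $\delta'$ small and then $\Lambda$ large, we obtain $\Tcal u_1/s\in\Sigma$ on $\Gamma\cup(V\setminus S)$, with $u_1$ as close to $u_0$ in $C^1$ as we wish. We now fix $u_1$.

\smallskip
\textit{Step 4: correction inside the cubes.} The set $B=\{p\in V:\ \Tcal u_1/s\notin\Sigma\}$ is a compact subset of $S\setminus\Gamma$. The open sets $\Omega_k=\operatorname{int}\Pi_k\setminus\bigcup_{l<k}\Pi_l$ are disjoint and cover $B$. Hence each $B_k=B\cap\Omega_k$ is compact. Let $\chi_k\geq0$ be compactly supported in $\Omega_k$ and equal to $1$ on $B_k$. Choose $C'>0$ such that $C'\delta>|\Tcal u_1/s|$ on $B$, and set, with a new parameter $\Lambda$,
\[
u=u_1+C'\Lambda^{-2}\sum\nolimits_k\chi_k\,F(\Lambda x_1,\Lambda x_2),
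\]
each term being written in the chart of $\Pi_k$. Outside the supports of the $\chi_k$, we have $\Tcal u/s\in\Sigma$. On the support of $\chi_k$, the function $\Tcal u/s$ equals, up to $O(1/\Lambda)$, the value at $t=(\Lambda x_1,\Lambda x_2)$ of
\[
(\Tcal u_1/s)(p)+C'\chi_k(p)H(p,t).
\]
This expression never vanishes. For $p\in B_k$, its second term is larger in modulus than the first one, by \eqref{eq:H}. For $p\notin B_k$, the first term belongs to $\Sigma$ whereas $H\notin-\overline\Sigma$. By compactness and periodicity, the expression is bounded away from zero. So $\Tcal u$ has no zero in $V$ when $\Lambda$ is large.
\end{proof}

We will use the following observation twice. Let $s$ be a defining section of $L$, and let $s'$ be a section defined near $L$ and vanishing on $L$. Suppose that $(1-t)ds+t\,ds'$ has rank $2$ along $L$ for all $t\in[0,1]$. By compactness, no convex combination of $s$ and $s'$ vanishes off $L$ in a thin tube. Interpolating in this tube gives a defining section equal to $s'$ near $L$. We say that $s'$ is \textit{glued} into $s$.

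\begin{proof}[Proof of Theorem \ref{thm:Main}-(ii) and end of the proof of (iii)]
\textit{Step 1: moving the Reeb field.} The points where $R$ is tangent to $L$ form the compact subset $\{R\zeta=0\}$ of $L'$. By \eqref{eq:T}, a factor equal to $1+\Re(\lambda\zeta)$ near $L$ replaces $R\zeta$ by $R\zeta+i\bar\lambda$ along $L'$. A plane curve can be moved off the origin by an arbitrarily small perturbation. After a $C^\infty$-small conformal change, we may thus assume that $R$ is nowhere tangent to $L$. Then $Rs\neq0$ on $L$ for every defining section $s$.

\smallskip
\textit{Step 2: prescribing the monodromy.} We claim that there is a defining section $s$ such that, on every component,
\begin{equation}
\label{eq:Degree}
Zs\neq0\qquad\text{and}\qquad N^+\equiv N^-\equiv2\deg Zs\pmod 6 .
\end{equation}
Start from any defining section. In case (iii), condition \eqref{eq:Degree} holds on the ascending components by Lemma \ref{lem:Ascending}. On any other component, the open set $\{\alpha(T)<0\}$ is nonempty, it contains all the zeros of $Zs$, and $|Zs|<|\bar Zs|$ on it. Choose $\lambda$ with compact support in this set, such that $0<|Zs+\lambda|<|\bar Zs|$ there. By inserting loops around the origin over a short arc, we can give $Zs+\lambda$ any winding number. The section $s'=s+\lambda\zeta$ satisfies $Zs'=Zs+\lambda$ and $\bar Zs'=\bar Zs$ on $L$. Since discs are convex, it can be glued into $s$. This proves the claim.

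\smallskip
\textit{Step 3: prescribing the exceptional points.} Parametrize a component by $t\in\R/\Zbb$, with $t=0$ unmarked. Write $b^*=Zs/15i=|b^*|e^{i\omega(t)}$, with $\omega:\R\to\R$ smooth. Choose smooth functions $\vartheta_\pm:\R\to\R$ with the following properties.
\begin{itemize}
\item They vanish on an interval $I$ around $0$, and $\vartheta_\pm(t+1)=\vartheta_\pm(t)+\pi N^\pm$.
\item $\vartheta_\pm$ meets $\frac\pi2+\pi\Zbb$ exactly over $E^\pm$, with a nonzero derivative of the prescribed sign.
\end{itemize}
By \eqref{eq:Degree}, the functions $e^{i(\vartheta_\pm+2\omega)/3}$ are $1$-periodic. Given a smooth loop $v$ in the unit circle with $v=1$ outside $I$, set
\[
U_+=\big(1+\tfrac14v\big)\,e^{i(\vartheta_++2\omega)/3},\qquad U_-=e^{i(\vartheta_-+2\omega)/3}.
\]
Since $3\arcsin\frac14<\frac\pi2$, the loop $U_\pm^3\,\overline{b^*}/b^*$ meets the imaginary axis exactly over $E^\pm$, transversally and with the prescribed signs.

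The difference $U_+-U_-$ never vanishes: the moduli of $U_+$ and $U_-$ differ outside $I$, and $U_+-U_-=\frac14vU_-$ on $I$. We choose the winding number of $v$ so that $\deg(U_+-U_-)=\deg Rs$. There are then real functions $\varrho>0$ and $\theta$ on the component such that
\[
-\tfrac{3\pi}2Rs=\varrho\,e^{-i\theta}(U_+-U_-).
\]
We do this on each component and extend $\theta$ to $M$. We replace $s$ by $e^{3i\theta}s$, which multiplies $b^*$ and $Rs$ by $e^{3i\theta}$, and we set $Q^*_\pm=\varrho\,e^{2i\theta}U_\pm$. Then \eqref{eq:Compat} holds. Moreover, the loops $\rho^*_\pm=(Q^*_\pm)^3\,\overline{b^*}/b^*$ are the loops considered above, multiplied by $\varrho^3$.

\smallskip
\textit{Step 4: conclusion.} Let $u_0$ be given by Proposition \ref{prop:Link}. The tangency points are unmarked, so $\Re\rho^*_\pm\neq0$ near them. For $\epsilon$ small, the functions $\Re\rho_\pm$ of $\g/u_0$ on $L$ therefore vanish exactly on $E^\pm$, with simple zeros of the prescribed signs. Furthermore, $b\neq0$ on $L$, and $\Tcal u_0$ can be glued into $s$. Proposition \ref{prop:Remove} applies to the resulting section on $V=M\setminus L$. It yields a function $u$, as close to $1$ in $C^1$ as we wish, which equals $u_0$ near $L$ and for which $\Tcal u$ is a defining section of $L$. The metric $\g/u$ is regular, and its marked link is $(L,E^+,E^-)$.
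\end{proof}

Taking for $L$ the empty link gives the following consequence.

\begin{cor}[Four cusps at every point]
\label{cor:Four}
Let $(M,\Delta)$ be as in Theorem \ref{thm:Main}. There is a metric on $\Delta$ with $\Ccal=\emptyset$, that is, with nowhere vanishing torsion, if and only if $2e(\Delta)=0$. In this case, such metrics are $C^1$-dense in every conformal class.
\end{cor}

This applies to all the contact structures on $S^3$, including the overtwisted ones. The condition $A\neq0$ means that the Lie derivative along $R$ of the complex structure of $\Delta$ does not vanish, so these examples disprove the conjecture of \cite{H2}. The $C^1$ topology cannot be replaced by the $C^2$ topology. Indeed, if $A$ has a transverse zero and $u$ is $C^2$-close to $1$, then $\Tcal u$ still vanishes on a small transverse disc, by a degree argument.

We end with the cut locus. For a generic metric and a base point on $\Ccal$, each half of the cut locus consists of three sheets ending at alternate cusps \cite[Corollary 1]{BGR}. There is thus one sheet for each cuspidal line, and $m$ describes how these sheets are permuted along a component of $\Ccal$.

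\begin{cor}[Monodromy of the cut locus and exceptional points]
\label{cor:Cut}
Let $(M,\Delta)$ be as in Theorem \ref{thm:Main}.
\begin{enumerate}
\item[(i)] For a regular metric, a component of $\Ccal$ with $m\neq0$ carries at least two points of $\Dcal^+$ and two points of $\Dcal^-$. This bound is attained in every conformal class.
\item[(ii)] Let $L$ be a positively transverse knot in an integral homology sphere. Then $L$ is the oriented curve $\Ccal$ of a regular metric without exceptional points if and only if its self-linking number is divisible by $3$.
\end{enumerate}
\end{cor}

\begin{proof}
If $m\neq0$, then $N^+$ and $N^-$ are even and nonzero by \eqref{eq:Congruence}. Theorem \ref{thm:Main}-(ii) realizes a component with exactly two positive points of each kind, and $m=1$ on it. The second statement is Theorem \ref{thm:Main}-(iii) with $E^+=E^-=\emptyset$.
\end{proof}

For instance, if the oriented six-cusp curve of a regular metric on the standard contact sphere is a positive Hopf fibre, whose self-linking number is $-1$, then it carries at least four exceptional points.

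\begin{thebibliography}{99}
\small

\bibitem{A} A. Agrachev, Exponential mappings for contact sub-Riemannian structures, \textit{J. Dynam. Control Systems} 2 (1996), 321--358.

\bibitem{ABB} A. Agrachev, D. Barilari, U. Boscain, \textit{A Comprehensive Introduction to Sub-Riemannian Geometry}, Cambridge University Press, 2020.

\bibitem{ACG} A. Agrachev, El-H. Chakir El-Alaoui, J.-P. Gauthier, Sub-Riemannian metrics on $\R^3$, \textit{Canad. Math. Soc. Conf. Proc.} 25 (1998), 29--78.

\bibitem{ACGZ} A. Agrachev, G. Charlot, J.-P. Gauthier, V. Zakalyukin, On sub-Riemannian caustics and wave fronts for contact distributions in the three-space, \textit{J. Dynam. Control Systems} 6 (2000), 365--395.

\bibitem{AU} N. Ando, M. Umehara, A simple construction of smooth counterexamples to the Loewner and Carath\'eodory conjectures, arXiv:2610.34036.

\bibitem{BGR} B. Bonnet, J.-P. Gauthier, F. Rossi, Generic singularities of the 3D-contact sub-Riemannian conjugate locus, \textit{C. R. Acad. Sci. Paris, Ser. I} 357 (2019), 520--527; arXiv:1812.01508.

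\bibitem{CGK} El-H. Chakir El-Alaoui, J.-P. Gauthier, I. Kupka, Small sub-Riemannian balls on $\R^3$, \textit{J. Dynam. Control Systems} 2 (1996), 359--421.

\bibitem{G} M. Gromov, \textit{Partial Differential Relations}, Springer, 1986.

\bibitem{H1} S. Hozoori, Ricci curvature, Reeb flows and contact 3-manifolds, arXiv:1911.11109.

\bibitem{H2} S. Hozoori, Dynamics and topology of conformally Anosov contact 3-manifolds, arXiv:1908.07990.

\bibitem{KT} N. Kasuya, M. Takase, Knots and links of complex tangents, arXiv:1606.03704.

\bibitem{U} Three spheres without CR umbilics, preprint, arXiv:2612.24659.

\end{thebibliography}

\end{document}
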